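# AN OSGOOD CRITERION FOR THE ALTERNATING ALGORITHM IN BANACH SPACES AND A COUNTEREXAMPLE TO STILES'S CONJECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether alternating generalized projections solve the split feasibility problem for subspaces without regularization. By duality, this is a question about the alternating algorithm $((I-P_N)(I-P_M))^n$ for two closed subspaces. Stiles conjectured in 1965 that this algorithm converges in every uniformly convex and uniformly smooth Banach space. We attach a modulus $\kappa$ to each such space and prove strong convergence when $\int_0^1 ds/\kappa(s)=\infty$. For $\ell_p$-sums of infinitely many copies of such a space, we prove that this condition is also necessary. In particular, the conjecture is false in $\ell_p$ and $L_p[0,1]$ for every $p\in(1,\infty)\setminus\{2\}$, and in $L_p[0,1]$ even weak convergence fails. The same criterion and counterexamples hold for the X-greedy algorithm.

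**Keywords.** Split feasibility problem, alternating algorithm, generalized projection, X-greedy algorithm, Banach spaces.

**2020 Mathematics Subject Classification.** 47J25, 41A65, 46B20, 65J15.

## 1. Introduction

Let $A:E_1\to E_2$ be a bounded linear operator between real Banach spaces, and let $C\subset E_1$ and $Q\subset E_2$ be closed and convex. The *split feasibility problem* (SFP) of Censor and Elfving [1] asks for a point

$$x\in C \quad\text{with}\quad Ax\in Q. \tag{1.1}$$

When $C$ and $Q$ are the fixed point sets of mappings $U$ and $T$, this is the *split common fixed point problem*. For an asymptotically demicontractive $U$ and a demimetric $T$, Mewomo and Taiwo [2] proposed the scheme

$$x_{n+1}=\big((1-\tau)I+\tau U^n\big)\big(\alpha_nf(x_n)+(1-\alpha_n)(x_n-\gamma_nJ_{E_1}^{-1}A^*J_{E_2}(I-T)Ax_n)\big). \tag{1.2}$$

Here $f$ is a contraction, and the regularization $\alpha_nf(x_n)$ serves to force strong convergence. Their space $E_1$ is uniformly convex and 2-uniformly smooth, with a weakly sequentially continuous duality mapping and a smoothness constant $t\le 1/\sqrt2$. The last condition makes $E_1$ a Hilbert space (Remark 2.1).

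In Hilbert spaces, the need for regularization is well understood for the simplest method. Alternating projections may fail to converge strongly for two convex sets (Hundal [3]), but they always converge strongly for two subspaces (von Neumann [4]). We ask what becomes of the second statement when the restriction on $t$ is removed.

Suppose that $C$ and $Q$ are subspaces, and let $\Pi$ denote the generalized projection of Alber [5]. The unregularized alternating method for (1.1) is

$$u_n=\begin{cases}\Pi_{A^{-1}(Q)}u_{n-1},& n\text{ odd},\\ \Pi_Cu_{n-1},& n\text{ even}.\end{cases} \tag{1.3}$$

Weak convergence of such methods is known when the duality mapping is weakly sequentially continuous; see Reich [6]. The duality mapping transforms (1.3) into the *alternating algorithm*

$$x_n=\begin{cases}x_{n-1}-P_Mx_{n-1},& n\text{ odd},\\ x_{n-1}-P_Nx_{n-1},& n\text{ even},\end{cases} \tag{1.4}$$

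where $P_M$ and $P_N$ are the metric projections onto two closed subspaces. Note that (1.4) composes the mappings $I-P_M$ and $I-P_N$, not the projections themselves.

Stiles [7] proved that (1.4) converges to $x_0-P_{\overline{M+N}}x_0$ in finite-dimensional smooth, strictly convex spaces. He conjectured that it does so in every uniformly convex and uniformly smooth space; see the account of Bargetz and Medjic [8]. The conjecture holds when $M+N$ is closed; see Deutsch [9] and Pinkus [10]. We know of no earlier counterexample.

Algorithm (1.4) is a special case of the *X-greedy algorithm* [11, Chapter 6]. Given a nonempty set $\mathcal D$, call $\{x_n\}$ a *greedy sequence* for $\mathcal D$ if, for all $n\ge1$,

$$x_{n-1}-x_n\in\mathbb R\mathcal D,\qquad \|x_n\|=\inf\{\|x_{n-1}-\lambda g\|:\lambda\in\mathbb R,\ g\in\mathcal D\}. \tag{1.5}$$

The set $\mathcal D$ is a *dictionary* if its span is dense; the usual normalization of its elements is immaterial here. From $x_1$ on, (1.4) is a greedy sequence for $M\cup N$.

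Jones [12] proved strong convergence of the greedy algorithm in Hilbert spaces, and Livshits [13] constructed a smooth space in which it fails. Dilworth *et al.* [14] proved weak convergence in a class of spaces containing $\ell_p$. Ganichev and Kalton [15] proved strong convergence in $L_p$ of a different method, the weak dual greedy algorithm. These works leave open the strong convergence of (1.5) in $\ell_p$ and $L_p$.

We settle both questions by means of a modulus $\kappa_{E,2}$, which measures the failure of the Cauchy–Schwarz inequality for the duality mapping. The relevant condition is of Osgood type:

$$\int_0^1\frac{ds}{\kappa_{E,2}(s)}=\infty. \tag{O}$$

For uniformly convex and uniformly smooth spaces, and $1<p<\infty$, we prove the following.

1. Condition (O) implies strong convergence of (1.3), (1.4) and (1.5). For spaces of the form $E=\ell_p(X)$, it is also necessary.
2. For $p\ne2$, all three methods can fail to converge strongly in $\ell_p$, and can fail to converge weakly in $L_p[0,1]$.
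3. For 2-uniformly smooth spaces of dimension at least two, (O) is equivalent to $\int_0^1\sqrt{\delta_E(\varepsilon)}\,\varepsilon^{-2}d\varepsilon=\infty$, where $\delta_E$ is the modulus of convexity.
4. Strong convergence can fail in spaces satisfying all the geometric assumptions of [2], once the bound $1/\sqrt2$ is replaced by any larger number.

The convergence proof follows the pattern of Jones [12]. The idea of moving a vector through infinitely many directions with a summable loss of norm comes from [3] and from Kopecká and Paszkiewicz [16]. Mean-zero functions whose images under the duality mapping have nonzero mean were used by Opial [17]. The new step is to construct the orbit first, by solving its orthogonality relations in a convex cone of matrices, and to read off the subspaces afterwards.

Section 2 introduces the modulus and the facts we use. Section 3 contains the convergence theorem, the construction and their consequences. Section 4 gives concluding remarks.

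## 2. Preliminaries

From now on, $E$ and $X$ denote nonzero, real, uniformly convex and uniformly smooth Banach spaces. We let $1<p<\infty$ and $q=p/(p-1)$. We write $B_E$ for the closed unit ball, $\langle x,x^*\rangle$ for the dual pairing, $M^\perp$ for the annihilator of $M$, and $\rightharpoonup$ for weak convergence. The modulus of convexity is

$$\delta_E(\varepsilon)=\inf\{1-\|x+y\|/2:\ \|x\|=\|y\|=1,\ \|x-y\|\ge\varepsilon\}.$$

Let $F(x)=\|x\|^p/p$. Its derivative is the *duality mapping* $J_p$, and its *Bregman distance* is

$$D_p(x,y)=F(x)-F(y)-\langle x-y,J_py\rangle\ge0.$$

We write $J=J_2$ and $\varphi(\lambda)=|\lambda|^{p-1}\operatorname{sgn}\lambda$. The following facts are standard [18, 19, 20].

1. $\langle x,J_px\rangle=\|x\|^p$, $\|J_px\|=\|x\|^{p-1}$ and $J_p(\lambda x)=\varphi(\lambda)J_px$.
2. $J_p$ is a bijection onto $E^*$ and is uniformly continuous on bounded sets. Its inverse is the mapping $J_q$ of $E^*$.
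3. For bounded sequences, $D_p(x_n,z_n)\to0$ implies $\|x_n-z_n\|\to0$.
4. $E^*$ and $\ell_p(E)$ are uniformly convex and uniformly smooth. On an $\ell_p$-sum, $J_p$ acts coordinatewise.

For a closed subspace $M$, the points $P_Mx$ and $\Pi_Mx$ minimize $\|x-z\|$ and $D_2(z,x)$, respectively, over $z\in M$.

The space $E$ is *2-uniformly smooth with smoothness constant $t$* if

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2t^2\|y\|^2\qquad(x,y\in E). \tag{2.1}$$

**Remark 2.1.** If $t\le1/\sqrt2$, then (2.1) for $y$ and $-y$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this to $x+y$ and $x-y$ gives the reverse inequality. Hence $E$ is a Hilbert space.

**Definition 2.1.** For $0<s\le1$, let

$$\kappa_{E,p}(s)=\sup\big\{|\langle c-d,J_pa-J_pb\rangle|:\ a,b,c,d\in B_E,\ D_p(a,b)\le s,\ D_p(c,d)\le s\big\}.$$

This function is nondecreasing and bounded by $4$. Taking $b=d=0$ and $a=c$ with $\|a\|^p=s$ shows that $\kappa_{E,p}(s)\ge s$.

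**Example 2.1.** In a Hilbert space, $\kappa_{E,2}(s)=2s$, so (O) holds.

**Example 2.2.** Let $p\ne2$, and identify a line in $X$ with $\mathbb R$. For a small constant $\rho>0$, the pair $(1-\rho\sqrt s,1)$ has Bregman distance at most $s$. Its two members differ by $\rho\sqrt s$, and their images under $\varphi$ differ by at least a constant times $\sqrt s$. The pair $(s^{1/p},0)$ has Bregman distance $s/p$, and the corresponding differences are $s^{1/p}$ and $s^{1/q}$. Using these pairs in both orders, we obtain $\rho'>0$ with

$$\kappa_{X,p}(s)\ge\rho'\,s^{1/2+\min\{1/p,1/q\}}.$$

The exponent is less than $1$, so $\int_0^1ds/\kappa_{X,p}(s)<\infty$.

**Lemma 2.1.** *Let $M$ be a closed subspace of $E$. Then $z=x-P_Mx$ if and only if $x-z\in M$ and $J_pz\in M^\perp$. Moreover, $J\Pi_M=(I-P_{M^\perp})J$.*

*Proof.* The first assertion is the optimality condition for minimizing $F$ on $x+M$. Similarly, $z=\Pi_Mu$ if and only if $z\in M$ and $Ju-Jz\in M^\perp$. By the first assertion in $E^*$, this says that $Jz=(I-P_{M^\perp})Ju$. $\square$

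**Lemma 2.2.** *Write $\kappa=\kappa_{E,p}$.*

(i) *If $a,b,c,d\in E$, $\alpha_1\ge\max\{D_p(a,b),s\|a\|^p,s\|b\|^p\}$ and $\alpha_2\ge\max\{D_p(c,d),s\|c\|^p,s\|d\|^p\}$, then*

$$|\langle c-d,J_pa-J_pb\rangle|\le\frac{\kappa(s)}s\,\alpha_1^{1/q}\alpha_2^{1/p}.$$

(ii) *The function $s/\kappa(s)$ is nondecreasing.*

(iii) *$\kappa_{\ell_p(E),p}\le3\kappa_{E,p}$ and $\kappa_{E^*,2}=\kappa_{E,2}$.*

*Proof.* (i) We may assume $\alpha_1,\alpha_2>0$. Multiply $a,b$ by $(s/\alpha_1)^{1/p}$ and $c,d$ by $(s/\alpha_2)^{1/p}$, and apply Definition 2.1.

(ii) For $s'\ge s$, part (i) with $\alpha_1=\alpha_2=s'$ gives $\kappa(s')\le\kappa(s)s'/s$.

(iii) Take $a,b,c,d\in\ell_p(E)$ admissible in Definition 2.1. Apply (i) in the $i$th coordinate with $\alpha_1=D_p(a_i,b_i)+s\|a_i\|^p+s\|b_i\|^p$ and the analogous $\alpha_2$. Each family has sum at most $3s$, so Hölder's inequality gives the first claim. The second holds because $J$ maps $B_E$ onto $B_{E^*}$ and $D_2(a,b)=D_2(Jb,Ja)$. $\square$

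**Lemma 2.3.** (Figiel [21]) *Let $\dim E\ge2$. There is a constant $L$ such that $\delta_E(\varepsilon)/\varepsilon^2\le L\,\delta_E(\varepsilon')/\varepsilon'^2$ whenever $0<\varepsilon\le\varepsilon'\le2$.*

## 3. Main Results

We begin with the sufficiency of (O).

**Theorem 3.1.** *Let $E$ be uniformly convex and uniformly smooth and satisfy (O). Let $\mathcal D\subset E$ be nonempty, with closed span $V$. Then every greedy sequence for $\mathcal D$ converges strongly to $x_0-P_Vx_0$. In particular, for all closed subspaces $M,N$, the sequence (1.4) converges strongly to $x_0-P_{\overline{M+N}}x_0$.*

*Proof.* Take $p=2$ and $\kappa=\kappa_{E,2}$. By homogeneity, assume $\|x_0\|\le1$. The norms $\|x_n\|$ decrease to a limit $\ell$. Minimality gives $\langle x_n-x_{n-1},Jx_n\rangle=0$, so the numbers

$$d_n:=D_2(x_{n-1},x_n)=F(x_{n-1})-F(x_n)$$

are summable. Put $b_n=d_n+n^{-2}$.

For $g\in\mathcal D$, let $z_n(g)$ be the point of least norm in $x_n+\mathbb Rg$. Then $z_n(g)\in B_E$, and (1.5) gives

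$$\langle g,Jz_n(g)\rangle=0,\qquad D_2(x_n,z_n(g))=F(x_n)-F(z_n(g))\le d_{n+1}. \tag{3.1}$$

Hence $\|Jx_n-Jz_n(g)\|\to0$, and so $\langle g,Jx_n\rangle\to0$.

Let $1\le k\le n$ and $m=n+1$. The vector $x_{k-1}-x_k$ is a multiple of some $g\in\mathcal D$. By (3.1) and Lemma 2.2(i) with $s=m^{-2}$,

$$|\langle x_{k-1}-x_k,Jx_n\rangle|=|\langle x_{k-1}-x_k,Jx_n-Jz_n(g)\rangle|\le m^2\kappa(m^{-2})\sqrt{b_mb_k}.$$

We sum over $k$, and then over $m$. The Cauchy–Schwarz and Hardy inequalities give

$$\sum_{m\ge2}\frac{|\langle x_0-x_{m-1},Jx_{m-1}\rangle|}{m^3\kappa(m^{-2})}\le\sum_{m\ge1}\sqrt{b_m}\,\frac1m\sum_{k=1}^m\sqrt{b_k}\le2\sum_{m\ge1}b_m<\infty.$$

Since $\kappa$ is nondecreasing, (O) implies $\sum_m1/(m^3\kappa(m^{-2}))=\infty$. Thus $\langle x_0-x_n,Jx_n\rangle\to0$ along a subsequence. Along a further subsequence, $Jx_n\rightharpoonup x^*$, where $x^*\in V^\perp$ and $\|x^*\|\le\ell$. Therefore

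$$\ell^2=\langle x_0,x^*\rangle=\langle x_0-P_Vx_0,x^*\rangle\le\ell\,\|x_0-P_Vx_0\|.$$

So $\{x_n\}$ is a minimizing sequence for the norm on $x_0+V$. By uniform convexity, it converges to $x_0-P_Vx_0$. For (1.4), apply this to $\{x_n\}_{n\ge1}$ and $\mathcal D=M\cup N$. $\square$

We turn to necessity. Until the end of the proof of Theorem 3.2, we fix $X$ and $p$, write $\kappa=\kappa_{X,p}$, and assume

$$\int_0^1\frac{ds}{\kappa(s)}<\infty. \tag{3.2}$$

Put

$$\eta(s)=\frac{16s}{\kappa(s)},\qquad s_j=2^{-j/(2p)},\qquad\eta_j=\eta(s_j)+s_j\qquad(j\ge0).$$

The function $\eta$ is nondecreasing and $\int_0^1\eta(s)\,ds/s<\infty$. Hence $\eta(s)\to0$ as $s\to0$, and $\{\eta_j\}$ is nonincreasing and summable. Fix $j_0\ge4$ with $\eta_{j_0}<1$.

For a sequence $\mathbf x=\{x_n\}_{n\in\mathbb Z}$, define the matrix

$$G(\mathbf x)_{nk}=\langle x_k-x_{k-1},J_px_n\rangle.$$

By Lemma 2.1, a sequence is an orbit of (1.4) for some pair of subspaces exactly when $G(\mathbf x)_{nk}=0$ for all $n,k\ge1$ of the same parity. We will take a divergent sequence and cancel these entries by adjoining further coordinates.

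For $j\ge j_0$, consider the integer intervals

$$I_j=[2^{j-2},2^{j+2}],\qquad I_j^*=[2^{j-3},2^{j+3}].$$

Let $\mathcal A_j$ be the set of matrices that agree, at all entries with $n\equiv k\pmod2$, with $G(\mathbf x)$ for some sequence $\mathbf x$ that lies in a finite $\ell_p$-sum of copies of $X$ and vanishes for $n\notin I_j^*$. This set has three elementary properties.

(a) It is a convex cone. Direct sums add matrices, and $G(\lambda\mathbf x)=\lambda^pG(\mathbf x)$ for $\lambda\ge0$.

(b) It contains $\mathbb E\,G(\mathbf x)$ for every random sequence of this kind on a finite probability space. This follows from (a).

(c) It contains every nonnegative diagonal matrix supported in $I_j^*$. Indeed, a sequence equal to $u$ at one time $n$ and zero at all other times contributes only the entry $\|u\|^p$ at $(n,n)$.

We write $(\gamma\otimes\zeta)_{nk}=\gamma_n\zeta_k$, and $\mathrm{Id}_j$ for the diagonal matrix whose diagonal is the indicator of $I_j^*$. The letter $\Lambda$ denotes positive constants, independent of $j,n,k$, that may change from line to line.

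The first lemma finds two points at which $F$ has very different curvature in the same direction.

**Lemma 3.1.** *Let $0<s\le1$ and $\eta=\eta(s)<1$. There are $w_0,w_1,v\in X$, of norm at most $(2/s)^{1/p}$, such that the odd nondecreasing functions*

$$\Psi_i(t)=\tfrac12\langle v,J_p(w_i+tv)-J_p(w_i-tv)\rangle\qquad(i=0,1)$$

*satisfy $\Psi_1(\eta)=1$ and $\Psi_0(1)\le\eta$.*

*Proof.* Choose $a,b,c,d$ admissible in Definition 2.1, and a sign in $u=\pm(c-d)/4$, such that $\langle u,J_pa-J_pb\rangle\ge\kappa(s)/8$. For $w\in X$, the function

$$g_w(t)=\tfrac12\big(F(w+tu)+F(w-tu)\big)-F(w)$$

is even and convex, and $g_w(0)=0$.

For $w=(c+d)/2$, convexity gives $F(w)\ge F(d)+\frac12\langle c-d,J_pd\rangle$. Hence

$$g_w'(1)\le g_w(2)\le\tfrac12D_p(c,d)\le s/2.$$

At the point $a$, the tangent inequalities at $a$ and at $b$ give

$$F(a+tu)\ge F(a)+t\langle u,J_pa\rangle,\qquad F(a-tu)\ge F(a)-s-t\langle u,J_pb\rangle.$$

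Thus $g_a(\eta)\ge\frac12(\eta\kappa(s)/8-s)=s/2$, and so $g_a'(\eta)\ge s/(2\eta)$.

Define $\lambda>0$ by $\lambda^pg_a'(\eta)=1$. Then $\lambda^p\le2\eta/s$. The vectors $w_0=\lambda w$, $w_1=\lambda a$ and $v=\lambda u$ have the required properties, since $\Psi_0=\lambda^pg_w'$ and $\Psi_1=\lambda^pg_a'$. $\square$

The next lemma removes small errors exactly, at the price of a positive diagonal.

**Lemma 3.2.** *There is a constant $\Lambda_0$ such that the following hold for all $j\ge j_0$.*

(i) *If $\gamma$ and $\zeta$ are real sequences supported in $I_j^*$, then*

$$\gamma\otimes\zeta+\Lambda_0\operatorname{diag}\big(|\gamma_n|^q+|\zeta_n|^p\big)\in\mathcal A_j.$$

(ii) *If $R$ is supported in $I_j^*\times I_j^*$ and $|R_{nk}|\le2^{-j}$, then $R+9\Lambda_02^{-j/p}\,\mathrm{Id}_j\in\mathcal A_j$.*

*Proof.* (i) The mapping $J_p$ is not additive. Otherwise $\Psi_0=\Psi_1$ in Lemma 3.1, and $1=\Psi_1(\eta)\le\Psi_0(1)\le\eta<1$.

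Choose $a,b$ with $J_p(a+b)\ne J_pa+J_pb$, and let $Z$ take the values $a+b,-a,-b$ with probability $1/3$ each. Then $\mathbb EZ=0$ and $\mathbb EJ_pZ=J_pz$ for some $z\ne0$. Let $Z'$ equal $z$ with probability $1/2$, and otherwise be distributed as $-Z$. Then $\mathbb EJ_pZ'=0$ and $\mathbb EZ'=z/2$. After multiplying $Z'$ by a positive constant, we have

$$\mathbb EZ=0,\qquad\mathbb EJ_pZ'=0,\qquad\langle\mathbb EZ',\mathbb EJ_pZ\rangle=4.$$

Fix a parity class $\mathcal P$. For $n\in\mathcal P\cap I_j^*$, let the $x_n$ be independent, each distributed as $\varphi^{-1}(\gamma_n)Z$ with probability $1/2$ and as $\zeta_nZ'$ otherwise. Put $x_n=0$ for all other $n$. For distinct $n,k\in\mathcal P$, we have $x_{k-1}=0$ and

$$\mathbb E\,G(\mathbf x)_{nk}=\langle\mathbb Ex_k,\mathbb EJ_px_n\rangle=\gamma_n\zeta_k.$$

The diagonal entries are $\mathbb E\|x_n\|^p\le\Lambda(|\gamma_n|^q+|\zeta_n|^p)$, and the rows outside $\mathcal P$ vanish. Add the matrices for the two parity classes. Since $|\gamma_n\zeta_n|\le|\gamma_n|^q+|\zeta_n|^p$, property (c) gives (i) with $\Lambda_0=\Lambda+1$.

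(ii) Let $\lambda=2^{j/(pq)}$. For each $k\in I_j^*$, apply (i) with $\gamma_n=2^jR_{nk}/\lambda$ and $\zeta=\lambda\mathbf 1_{\{k\}}$. The rank-one terms add up to $2^jR$. At each index, the diagonal terms add up to at most

$$\Lambda_0(2^{j+3}\lambda^{-q}+\lambda^p)=9\Lambda_02^{j/q}.$$

Use (c) and divide by $2^j$. $\square$

The following lemma is the main step. It produces entries of order one at a diagonal cost of order $\eta_j$ only.

**Lemma 3.3.** *Let $j\ge j_0$. Let $K$ be supported in $I_j\times I_j$, with $|K_{kk}|\le2^{-j}$ and $|K_{nk}-K_{n-1,k}|\le2^{-j}$ for all $n,k$. Then $K+\Lambda\eta_j\,\mathrm{Id}_j\in\mathcal A_j$, where $\Lambda$ does not depend on $K$.*

*Proof.* Apply Lemma 3.1 with $s=s_j$ and $\eta=\eta(s_j)$. Let $\chi:\mathbb Z\to[0,1]$ equal $1$ on $I_j$, vanish at and beyond the endpoints of $I_j^*$, and satisfy $|\chi_n-\chi_{n-1}|\le8\cdot2^{-j}$.

Fix $m\in I_j$, and let $S$ be either $\{n\ge m\}$ or $\{n<m\}$. Let $\gamma$ be the indicator of $I_j\cap S$, and let $\zeta$ be supported in $I_j\setminus S$ with $|\zeta_n|\le1$. Put

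$$z_n=\chi_nw_1\quad(n\in S),\qquad z_n=\chi_nw_0\quad(n\notin S).$$

For a parity class $\mathcal P$ and a single uniform random sign $\sigma$, set

$$t_n=(\eta\gamma_n+\zeta_n)\mathbf 1_{\mathcal P}(n),\qquad x_n=z_n+\sigma t_nv.$$

Then

$$\mathbb E\,G(\mathbf x)_{nk}=\langle z_k-z_{k-1},\mathbb EJ_px_n\rangle+(t_k-t_{k-1})\,\mathbb E\big[\sigma\langle v,J_px_n\rangle\big].$$

The last expectation is zero for $n\notin\mathcal P$. For $n\in\mathcal P$, it equals $\gamma_n+\alpha_n$, where $\alpha_n=\Psi_0(\zeta_n)$ and $|\alpha_n|\le\eta$. Also $t_{k-1}=0$ for $k\in\mathcal P$. Adding the two parity classes gives

$$(\gamma+\alpha)\otimes(\eta\gamma+\zeta)+R\in\mathcal A_j,$$

where $R$ is supported in $I_j^*\times I_j^*$ and

$$|R_{nk}|\le\Lambda s_j^{-1}\big(2^{-j}+\mathbf 1_{\{k=m\}}\big). \tag{3.3}$$

Each of the unwanted terms $\eta\,\gamma\otimes\gamma$ and $\alpha\otimes(\eta\gamma+\zeta)$ is $\eta$ times a tensor product of sequences bounded by $2$. Cancelling them by Lemma 3.2(i), we obtain

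$$\gamma\otimes\zeta+R+\Lambda\eta\,\mathrm{Id}_j\in\mathcal A_j. \tag{3.4}$$

For $n,k\in I_j$, telescoping gives

$$K_{nk}-K_{kk}=\sum_{m\in I_j}(K_{mk}-K_{m-1,k})\big(\mathbf 1_{\{k<m\le n\}}-\mathbf 1_{\{n<m\le k\}}\big).$$

For each $m$, the summand is $2^{-j}$ times a sum of two matrices $\gamma\otimes\zeta$ of the above type, one for each choice of $S$. Add the corresponding relations (3.4) with weight $2^{-j}$.

There are at most $8\cdot2^j$ relations, and a given column $k$ is the exceptional column in (3.3) for at most two of them. Absorbing the terms $K_{kk}$ into the error, we get

$$K+R'+\Lambda\eta\,\mathrm{Id}_j\in\mathcal A_j,\qquad|R'_{nk}|\le\Lambda s_j^{-1}2^{-j},$$

with $R'$ supported in $I_j^*\times I_j^*$. By Lemma 3.2(ii), cancelling $R'$ adds at most $\Lambda s_j^{-1}2^{-j/p}=\Lambda s_j$ to the diagonal. $\square$

It remains to pay for the diagonal costs. Fix $h:\mathbb R\to[0,1]$, vanishing outside $(-1,1)$, such that $h$ and $h^{p-1}$ are Lipschitz and $\sum_{j\in\mathbb Z}h(t-j)^p=1$. Such a function is obtained by normalizing the bump $\exp(-1/(1-t^2))$. For $j\ge0$, put

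$$\theta^j_n=h(\log_2n-j)\quad(n\ge1),\qquad\theta^j_n=0\quad(n\le0).$$

The sequence $\theta^j$ is supported in $(2^{j-1},2^{j+1})$. The increments of $\theta^j$ and of $(\theta^j)^{p-1}$ are bounded by $\Lambda2^{-j}$.

**Lemma 3.4.** *There is $\beta\in\mathbb R$ such that, for all $j\ge j_0$,*

$$\beta\,(\theta^j)^{p-1}\otimes\theta^j-\tfrac12\operatorname{diag}\big((\theta^j_n)^p\big)+\Lambda\eta_j\,\mathrm{Id}_j\in\mathcal A_j.$$

*Proof.* Fix $s$, independently of $j$, so that $\eta=\eta(s)$ satisfies $2\eta+2\Lambda_0\eta^2\le1/2$. Take $w_0,w_1,v$ from Lemma 3.1, and put $\psi=\Psi_0(1)\in[0,\eta]$.

For a parity class $\mathcal P$ and independent uniform signs $\sigma_m$, $m\in\mathcal P$, define

$$\xi_{m-1}=w_0+\sigma_mv,\qquad\xi_m=w_1+\sigma_m\eta v.$$

Let $f_0=\mathbb EJ_p\xi_{m-1}$ and $f_1=\mathbb EJ_p\xi_m$. By independence,

$$\mathbb E\,G(\xi)_{nk}=\begin{cases}\langle w_1-w_0,f_1\rangle-(1-\eta)\mathbf 1_{\{k=n\}},&n,k\in\mathcal P,\\ \langle w_0-w_1,f_0\rangle+\psi\mathbf 1_{\{k=n\}}-\eta\psi\mathbf 1_{\{k=n+2\}},&n,k\notin\mathcal P.\end{cases}$$

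Put $\beta=\langle w_1-w_0,f_1-f_0\rangle$, $\theta=\theta^j$ and $x_n=\theta_n\xi_n$. This sequence involves only finitely many signs, and

$$x_k-x_{k-1}=\theta_k(\xi_k-\xi_{k-1})+(\theta_k-\theta_{k-1})\xi_{k-1}.$$

Adding the two parity classes shows that $\mathcal A_j$ contains the matrix

$$\theta_n^{p-1}\theta_k\Big(\beta-(1-\eta-\psi)\mathbf 1_{\{k=n\}}-\eta\psi\mathbf 1_{\{k=n+2\}}\Big)+R_{nk},$$

where $R$ is supported in $I_j^*\times I_j^*$ and $|R_{nk}|\le\Lambda2^{-j}$.

For each $n$, cancel the term with $k=n+2$ by adding $\eta\psi$ times the matrix of Lemma 3.2(i), taken with $\gamma=\theta_n^{p-1}\mathbf 1_{\{n\}}$ and $\zeta=\theta_{n+2}\mathbf 1_{\{n+2\}}$. Altogether this adds $2\Lambda_0\eta\psi\theta_n^p$ to the $n$th diagonal entry. Cancel $R$ by Lemma 3.2(ii), at a cost $\Lambda2^{-j/p}\le\Lambda\eta_j$. Since $\eta+\psi+2\Lambda_0\eta\psi\le1/2$, property (c) finishes the proof. $\square$

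**Theorem 3.2.** *Let $X\ne\{0\}$ be uniformly convex and uniformly smooth, let $1<p<\infty$, and suppose that $\int_0^1ds/\kappa_{X,p}(s)<\infty$. Then there are closed subspaces $M,N$ of $\ell_p(X)$ with dense sum, and a point $x_0$, such that the sequence (1.4) satisfies*

$$\|x_n\|\ge1\ \text{ for all }n,\qquad x_n\rightharpoonup0.$$

*Proof.* **Step 1: A divergent sequence.** Choose a nonincreasing positive sequence $\{\varepsilon_j\}_{j\ge j_0}$ with

$$\sum_j\varepsilon_j\le1,\qquad\eta_{j-4}/\varepsilon_j\to0. \tag{3.5}$$

For instance, take $\varepsilon_j=\sum_{m\ge1}\min\{\eta_{j-4},\tau_m\}$, where $\tau_m>0$ is so small that $\sum_j\min\{\eta_{j-4},\tau_m\}\le2^{-m}$. Put

$$\mu_n=\sum_{j\ge j_0}\varepsilon_j2^{-j}(\theta^j_n)^p,\qquad r_n^p=r_0^p-p\beta\sum_{k=1}^n\mu_k.$$

We have $\mu_n\le\Lambda/n$ and $\sum_n\mu_n<\infty$. So we can choose $r_0$ such that $1\le r_n\le\Lambda$ for all $n$.

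Let $e_j$ be a unit vector in the $j$th coordinate of $\ell_p(X)$, and define

$$y_n=r_n\sum_{j\ge0}\theta^j_ne_j\quad(n\ge1),\qquad y_n=0\quad(n\le0). \tag{3.6}$$

Then $\|y_n\|=r_n$ for $n\ge1$, and

$$\|y_n-y_{n-1}\|+\|J_py_n-J_py_{n-1}\|\le\Lambda/n. \tag{3.7}$$

**Step 2: Cancellation of its matrix.** Let

$$B=G(\mathbf y)+\beta\sum_{j\ge j_0}\varepsilon_j2^{-j}(\theta^j)^{p-1}\otimes\theta^j.$$

For $k\ge2$ we have $F(y_{k-1})-F(y_k)=\beta\mu_k$. Hence $B_{kk}=D_p(y_{k-1},y_k)$, and (3.7) gives

$$0\le B_{kk}\le\langle y_k-y_{k-1},J_py_k-J_py_{k-1}\rangle\le\Lambda/k^2.$$

For $j\ge j_0$, let $B^j$ keep the columns $2^j\le k<2^{j+1}$ of $B$ and be zero elsewhere. Only $\theta^{j-1},\theta^j,\theta^{j+1}$ contribute to these columns, so $B^j$ is supported in $I_j\times I_j$. By (3.7) and the bounds on the increments of $(\theta^i)^{p-1}$, we have $|B^j_{nk}-B^j_{n-1,k}|\le\Lambda4^{-j}$.

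Lemma 3.3, applied to a small fixed multiple of $-2^jB^j$, yields

$$-B^j+\Lambda2^{-j}\eta_j\,\mathrm{Id}_j\in\mathcal A_j.$$

Add $\varepsilon_j2^{-j}$ times the matrix of Lemma 3.4, and let $\mathbf z^j$ be a sequence that realizes the sum.

Form the direct sum of $\mathbf y$ and all the $\mathbf z^j$. At each time, only finitely many summands are nonzero. For $n,k\ge2^{j_0}$ of the same parity, all off-diagonal entries of its matrix cancel. The $n$th diagonal entry is at most

$$-\tfrac12\mu_n+\Lambda\sum_{j:\,n\in I_j^*}2^{-j}\eta_j.$$

If $2^i\le n<2^{i+1}$ with $i\ge j_0$, this is at most $2^{-i}(-\varepsilon_{i+1}/4+\Lambda\eta_{i-3})$. By (3.5), there is an odd $n_0>2^{j_0}$ such that the diagonal entry is strictly negative for all $n\ge n_0$.

For each $n\ge n_0$, adjoin one more coordinate, nonzero only at time $n$, which raises the $n$th diagonal entry to zero as in (c). The resulting sequence $\mathbf x$ lies in $\ell_p(X)$ and satisfies

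$$\langle x_k-x_{k-1},J_px_n\rangle=0\qquad(n,k\ge n_0,\ n\equiv k\bmod2). \tag{3.8}$$

Each of its coordinates is nonzero at only finitely many times.

**Step 3: The subspaces.** Define

$$M=\bigcap_{n\ge n_0,\ n\text{ odd}}\ker J_px_n,\qquad N=\bigcap_{n\ge n_0,\ n\text{ even}}\ker J_px_n.$$

For odd $k\ge n_0$, we have $J_px_k\in M^\perp$, and $x_k-x_{k-1}\in M$ by (3.8). Lemma 2.1 gives $x_k=x_{k-1}-P_Mx_{k-1}$. The same holds for even $k$ and $N$.

Thus $\{x_{n_0-1+n}\}_{n\ge0}$ is an orbit of (1.4), and in particular it is bounded. It tends weakly to zero because every coordinate eventually vanishes. On the other hand, $\|x_n\|\ge\|y_n\|\ge1$.

The coordinates adjoined last provide vectors $a_n$ with $\langle a_n,J_px_m\rangle=\mathbf 1_{\{m=n\}}$ for $m,n\ge n_0$. Each $a_n$ lies in $M$ or in $N$. If $\langle z,J_px_n\rangle=0$ for all large $n$, then

$$z-\sum_{n\ge n_0}\langle z,J_px_n\rangle a_n\in M\cap N, \tag{3.9}$$

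and so $z\in M+N$. This applies to every finitely supported $z$. Hence $M+N$ is dense. $\square$

Together, the two theorems give an exact criterion.

**Corollary 3.1.** *Let $X\ne\{0\}$ be uniformly convex and uniformly smooth, let $1<p<\infty$, and put $E=\ell_p(X)$. The following are equivalent.*

(a) *The sequence (1.4) converges strongly for all closed subspaces $M,N\subset E$ and all $x_0\in E$.*

(b) *Every greedy sequence for every dictionary in $E$ converges strongly to $0$.*

(c) *$E$ satisfies (O).*

(d) *$p=2$ and $X$ satisfies (O).*

*Proof.* Lemma 2.2(iii) shows that (d) implies (c), and Theorem 3.1 shows that (c) implies (a) and (b). If (d) fails, then (3.2) holds, by Example 2.2 when $p\ne2$. The orbit in Theorem 3.2 then violates (a). It also violates (b), because $M\cup N$ is a dictionary. $\square$

**Corollary 3.2.** *Let $1<p<\infty$ and $p\ne2$.*

(i) *In $\ell_p$, Stiles's conjecture is false, and the X-greedy algorithm fails to converge strongly for some dictionary and some starting point.*

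(ii) *In $L_p[0,1]$, there are closed subspaces $M,N$ with dense sum and an orbit of (1.4) that does not converge weakly. Hence the X-greedy algorithm need not converge weakly in $L_p[0,1]$.*

(iii) *In $L_p[0,1]$, there are closed subspaces $M,N$ and an orbit of (1.4) for which $\{Jx_n\}$ does not converge weakly.*

*Proof.* Part (i) is Corollary 3.1 with $X=\mathbb R$.

For (ii) and (iii), take the sequence of Theorem 3.2 with $X=L_p[0,1]$. Let $Z$ take the values $2,-1,-1$ with probability $1/3$ each. Since $p\ne2$,

$$\mathbb EZ=0,\qquad\mathbb E\varphi(Z)\ne0,\qquad\mathbb E\varphi^{-1}(Z)\ne0.$$

Let $W$ be $\varphi^{-1}(Z)$ for (ii), and $Z$ for (iii), normalized so that $\mathbb E|W|^p=1$. Let $W_j$, for even $j$, be independent copies of $W$, one on each factor of a countable product $\Omega$ of three-point spaces.

We work in $L_p(\Omega)\oplus_p\ell_p(X)$, which is isometric to $L_p[0,1]$. In (3.6), replace $e_j$ by $W_j$ for every even $j$, and leave everything else unchanged. Since $\mathbb EW\cdot\mathbb E\varphi(W)=0$, the new vectors still satisfy $\langle e_i,J_pe_j\rangle=\mathbf 1_{\{i=j\}}$.

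Each $y_n$ involves at most two consecutive vectors $e_j$, and these have disjoint supports. Therefore $J_py_n=\sum_j\varphi(r_n\theta_n^j)J_pe_j$, and $G(\mathbf y)$ is unchanged. So (3.8) still holds, and Step 3 again produces subspaces $M,N$ for which the sequence is an orbit of (1.4). At the times $n=2^j$ we have $y_n=r_ne_j$.

In case (ii), the integral of $x_{2^j}$ over $\Omega$ is $r_{2^j}\mathbb EW$ for even $j$ and zero for odd $j$. As $\mathbb EW\ne0$, the orbit has no weak limit. Since $\mathbb E\varphi(W)=0$, relation (3.9) applies to every $z$ that depends on finitely many factors of $\Omega$ and has finitely many other nonzero coordinates. Thus $M+N$ is dense.

In case (iii), the integral of $J_px_{2^j}$ over $\Omega$ is $r_{2^j}^{p-1}\mathbb E\varphi(W)$ for even $j$ and zero for odd $j$, and now $\mathbb E\varphi(W)\ne0$. So $\{J_px_n\}$ has no weak limit. Neither has $Jx_n=\|x_n\|^{2-p}J_px_n$, because $\|x_n\|$ tends to a positive limit. $\square$

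For 2-uniformly smooth spaces, the criterion can be read from the modulus of convexity.

**Corollary 3.3.** *Let $X$ be uniformly convex and 2-uniformly smooth, with $\dim X\ge2$. Then $X$ satisfies (O) if and only if*

$$\int_0^1\frac{\sqrt{\delta_X(\varepsilon)}}{\varepsilon^2}\,d\varepsilon=\infty. \tag{3.10}$$

*Consequently, (1.4) converges strongly for all closed subspaces and all starting points in $\ell_2(X)$ if and only if (3.10) holds.*

*Proof.* For $s,\varepsilon\in(0,1]$, with $c,d$ ranging over $B_X$, put

$$\omega(s)=\sup\{\|c-d\|:D_2(c,d)\le s\},\qquad\Delta(\varepsilon)=\inf\{D_2(c,d):\|c-d\|\ge\varepsilon\}.$$

By (2.1), for every $y$,

$$0\le D_2(a+y,b)\le D_2(a,b)+\langle y,Ja-Jb\rangle+t^2\|y\|^2.$$

Minimizing over $y$ gives $\|Ja-Jb\|\le2t\sqrt{D_2(a,b)}$. This proves the upper bound in

$$\sqrt s\,\omega(s)\le\kappa_{X,2}(s)\le2t\sqrt s\,\omega(s).$$

The lower bound follows by taking $b=0$ and $a=\sqrt s\,(c-d)/\|c-d\|$.

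In $(0,1)^2$, the sets $\{\omega(s)<\varepsilon\}$ and $\{s<\Delta(\varepsilon)\}$ agree up to a null set. Integrating $s^{-1/2}\varepsilon^{-2}$ over them shows that (O) is equivalent to $\int_0^1\sqrt{\Delta(\varepsilon)}\,\varepsilon^{-2}d\varepsilon=\infty$. It therefore suffices to prove

$$\frac2L\,\delta_X(\varepsilon/2)\le\Delta(\varepsilon)\le2\delta_X(2\varepsilon).$$

If $a,b$ are unit vectors with $\|a-b\|\ge2\varepsilon$ and midpoint $z$, then $D_2(a,z)+D_2(b,z)=1-\|z\|^2\le2(1-\|z\|)$. This gives the upper bound.

For the lower bound, let $c,d\in B_X$ with $\|c-d\|\ge\varepsilon$. If $|\|c\|-\|d\||\ge\varepsilon/2$, then $D_2(c,d)\ge\varepsilon^2/8$, and Lemma 2.3 with $\varepsilon'=2$ applies. Otherwise $m=\min\{\|c\|,\|d\|\}>0$, and the normalized vectors satisfy $\|\hat c-\hat d\|\ge\varepsilon/(2m)$. Since $1+\langle\hat c,J\hat d\rangle\le\|\hat c+\hat d\|$, Lemma 2.3 gives

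$$D_2(c,d)\ge\|c\|\|d\|\big(1-\langle\hat c,J\hat d\rangle\big)\ge2m^2\delta_X\Big(\frac\varepsilon{2m}\Big)\ge\frac2L\,\delta_X(\varepsilon/2).$$

The last assertion follows from Corollary 3.1. $\square$

For instance, if $\delta_X(\varepsilon)$ is comparable to $\varepsilon^2(\log(e/\varepsilon))^{-\alpha}$, then (3.10) holds exactly when $\alpha\le2$.

**Example 3.1.** Let $X$ be $\mathbb R^2$ with the $\ell_r$-norm, where $2<r<\infty$, and let $E=\ell_2(X)$. Then $E$ is uniformly convex and isomorphic to $\ell_2$. It satisfies (2.1) with $t=\sqrt{(r-1)/2}$, because $X$ does [18]. Its normalized duality mapping acts continuously on each two-dimensional block, so it is weakly sequentially continuous.

However, $\delta_X(\varepsilon)\le\varepsilon^r$, so (3.10) fails. Hence $E$ fails (O), and Stiles's conjecture is false in $E$. As $r\downarrow2$, the constant $t$ decreases to $1/\sqrt2$.

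**Split Feasibility Problem.** We return to (1.1), with closed subspaces $C\subset E_1$ and $Q\subset E_2$. Here $E_2$ is an arbitrary Banach space. The solution set is $\Gamma=C\cap A^{-1}(Q)$.

**Theorem 3.3.** *Let $E_1$ be uniformly convex and uniformly smooth, and let $1<p<\infty$.*

(i) *If $E_1$ satisfies (O), then the sequence (1.3) converges strongly to $\Pi_\Gamma u_0$.*

(ii) *Suppose that $E_1=\ell_p(X)$ fails (O), and take $E_2=E_1$ and $A=I$. Then there are closed subspaces $C,Q$ with $\Gamma=\{0\}$, and a point $u_0$, for which (1.3) does not converge strongly.*

(iii) *If $E_1=E_2=L_p[0,1]$ with $p\ne2$, and $A=I$, then there are closed subspaces $C,Q$ and a point $u_0$ for which (1.3) does not converge weakly.*

*Proof.* By Lemma 2.1, $x_n=Ju_n$ is the sequence (1.4) in $E_1^*$ for $M=(A^{-1}(Q))^\perp$ and $N=C^\perp$. By reflexivity, $\overline{M+N}=\Gamma^\perp$, and every pair of closed subspaces of $E_1^*$ arises in this way with $A=I$. The mapping $J$ is a homeomorphism, and by Lemma 2.2(iii) the space $E_1^*$ satisfies (O) exactly when $E_1$ does.

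For (i), Theorem 3.1 gives $Ju_n\to(I-P_{\Gamma^\perp})Ju_0=J\Pi_\Gamma u_0$.

For (ii), the space $E_1^*=\ell_q(X^*)$ fails (O). As in the proof of Corollary 3.1, Theorem 3.2 applies to $X^*$ and $q$, and provides the subspaces.

For (iii), apply Corollary 3.2(iii) in $L_q[0,1]$, whose normalized duality mapping sends $x_n$ to $u_n$. $\square$

## 4. Conclusion

We proved that von Neumann's theorem extends, in the forms (1.3) and (1.4), to every uniformly convex and uniformly smooth space that satisfies (O). We also proved that (O) is necessary when such a space has the form $\ell_p(X)$. This disproves Stiles's conjecture and shows that the X-greedy algorithm can diverge in $\ell_p$ and $L_p[0,1]$ for $p\ne2$. For the split feasibility problem, the unregularized method (1.3) can fail even for subspaces, and even when the smoothness constant is arbitrarily close to the Hilbert value.

Some structural assumption is needed for necessity: the two-dimensional space in Example 3.1 fails (O), although (1.4) always converges there. We have not characterized convergence in spaces that are not of the form $\ell_p(X)$.
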